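# Model-Free Localization of a Sustained Release in Unknown Incompressible Wind with a Nearly Optimal Number of Sensor Placements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, how many sensor placements are needed to locate a sustained point release when no model or simulation of its dispersion is available. The source lies in a three-dimensional grid region of radius $N$, which may contain separated buildings of bounded size. Wind and diffusivity are unknown and may vary in space and time. Transport must be incompressible, have bounded rates, include some diffusion, and be stationary and ergodic. The release rate is known up to a constant factor, deposition is limited, and sensors report concentration to within $N^{-2}$. We give a procedure that moves $O(\log N)$ sensors through $O(kN\log^6N)$ placements. In the limit of long averaging windows, it finds the source to within a constant distance with probability at least $1-2^{-k}$. Any procedure with such sensors needs order $N/\log N$ placements in the region, even in a known uniform wind. Both bounds extend to the advection–diffusion equation in $\mathbb R^3$, with $N$ the Péclet number, when each sensor samples at random within its grid cube. In the grid model, sensors placed in advance must number order $N^3$, and without incompressibility the source cannot in general be identified.

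**Index Terms**—Source localization, sensor placement, advection–diffusion, turbulent dispersion, random walks, query complexity.

## I. INTRODUCTION

Responding to a Chemical, Biological, Radiological, or Nuclear (CBRN) release in a city requires finding its source from concentration measurements. The main obstacle is the wind. It draws the agent into thin plumes, traps it in eddies, and changes over time, so a high reading need not be close to the source.

Locke and Paschalidis [1] argued that analytical dispersion models cannot capture these effects. They replaced the inverse problem by tests on probabilistic descriptors of the measurements, and placed sensors so as to optimize an error guarantee. Their descriptors, however, come from simulating every candidate source under a list of weather conditions. The guarantee therefore covers only conditions that were anticipated and simulated correctly.

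This leaves a basic question open. Can a source be located efficiently with no model and no simulation of the wind, and how many more measurements does that take?

We show that, for a sustained release and movable sensors, the worst-case extra cost is polylogarithmic. Consider a region of radius $N$, measured in units of diffusivity divided by wind speed, so that it contains order $N^3$ sites. In a known uniform wind, merely finding the plume takes about $N$ placements. We prove that about $N$ placements also suffice to find the source in every bounded, incompressible, stationary and ergodic wind, without measuring that wind.

Our procedure is a random walk. At each step it compares readings at pairs of nearby sites, at every distance scale. It then jumps at a scale chosen in proportion to the squared slope observed there. The analysis rests on two facts that hold in every admissible wind. The total squared slope of the square root of the concentration is at most logarithmic. In addition, incompressible transport can carry net mass away from the source only through places where the concentration varies.

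Our contributions are the following.

1) We give a localization procedure that uses $O(N\log^6N)$ placements under the assumptions of Section III. The wind may be unsteady and need not be smooth.

2) We prove a lower bound of order $N/\log N$ for sensors of polynomial resolution confined to the region. It holds in a known uniform wind.

3) We extend both bounds to the advection–diffusion equation with a bounded divergence-free velocity field.

4) We show that, in the grid model, neither adaptive placement nor incompressibility can be dropped.

We count placements, and not travel distance or averaging time. As in [1], the guarantee is asymptotic in the length of the observation window. Sensors may be placed aloft. Instantaneous releases are not covered.

Section II reviews related work and Section III formulates the problem. Section IV gives the procedure and the main theorem, and Section V its analysis. Lower bounds are in Section VI and conclusions in Section VII. Proofs are collected in the Appendices.

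*Notational Conventions:* One integer $\Lambda$, larger than a suitable absolute constant, bounds all parameters of the model. We write $a\lesssim b$, or $a=O(b)$, if $a\le Cb$ with $C$ depending only on $\Lambda$. We take $N=2^J$ with $J\ge1$. For a random variable, $\|X\|=(\mathbf E X^2)^{1/2}$. For functions of the site, $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|_p$ is the $\ell^p$ norm. The symbol $|\cdot|$ denotes cardinality for sets of sites and length for subsets of $\mathbb R$.

## II. RELATED WORK

Bayesian and inverse methods [2], [3], including active ones [4], require a transport model. The simulation-based tests of [1] require a library of scenarios. Recent methods learn a search policy [5], a backward propagator [6], or a wind map [7]. Infotaxis [8] selects moves using an assumed likelihood of detections. To our knowledge, none of these has a measurement bound that holds uniformly over winds.

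Balkovsky and Shraiman [9] analyzed search in a lattice plume with uniform mean wind. They count travel time for a searcher that detects single odor patches and senses their direction, so their rates are not comparable to ours. Our lower bound uses the same parabolic plume geometry.

The closest worst-case bound comes from local search. In a steady wind the concentration obeys a maximum principle. With exact readings and no ties, Aldous's method of random sampling followed by ascent [10] finds the source in $O(N^{3/2})$ readings. Zhang [11] proved that general local search on the three-dimensional grid needs at least order $N^{3/2}/\sqrt{\log N}$ queries. Our bound is below this barrier. It also tolerates finite resolution and unsteady wind, where the ascent argument is unavailable.

Several of our tools are classical. The heat kernel and entropy estimates follow Nash [12], with the geometric hypothesis in the form used in [13]. The two cancellations in Lemma V.3 are those of the div–curl lemma [14]. Adapting a cutoff to a set of good radii is a device from regularity theory [15], [16]. The balance between restarts and local moves goes back to [10], and we use the commute time identity of [17]. The new elements are the search network built from the readings and the bound on its resistance.

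## III. PROBLEM FORMULATION

The air space is a known infinite connected graph with site set $V$, graph distance $d$, and closed balls $B(x,r)$. Let
$$\mathscr E(f)=\sum_{\{x,x'\}\text{ edge}}(f(x)-f(x'))^2 .$$

**Assumption A (terrain)** *For all sites $x$, all $r\ge1$ and all $f:V\to\mathbb R$,*
$$\Lambda^{-1}r^3\le|B(x,r)|\le\Lambda r^3,\qquad \sum_{d(x',x'')\le r}(f(x')-f(x''))^2\le\Lambda r^5\,\mathscr E(f).\tag{1}$$

This holds for $\mathbb Z^3$ and for a half-space. To see the second inequality, join each pair by an axis-parallel path and apply Cauchy–Schwarz, noting that an edge lies on $O(r^4)$ paths. Bounded detours give the same conclusion when separated box-shaped buildings of bounded size are removed.

The source is at an unknown site $s\in\mathscr L=B(o,N)$, where $o$ is known. It emits at rate $q_t$. Material moves from $x$ to $x'$ at rate $w_t(x,x')$ and is deposited at rate $\kappa_t(x)$. The concentration satisfies
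$$\frac{d}{dt}c_t=-A_tc_t-\kappa_tc_t+q_t\mathbf 1_s,\qquad (A_tf)(x)=\sum_{x'}\big[w_t(x,x')f(x)-w_t(x',x)f(x')\big].\tag{2}$$
Let $p_{\tau,t}(x,x')$ be the probability that a particle at $x$ at time $\tau$ is at $x'$ at time $t$. A sustained release produces
$$c_t(x)=\int_{-\infty}^tq_\tau\,p_{\tau,t}(s,x)\,d\tau.\tag{3}$$

**Assumption B (transport)** *For all $t$:*

*(i) $0\le w_t\le\Lambda$, and $w_t(x,x')=0$ if $d(x,x')>\Lambda$;*

*(ii) $w_t(x,x')+w_t(x',x)\ge1$ for adjacent sites;*

*(iii) $\sum_{x'}w_t(x,x')=\sum_{x'}w_t(x',x)$ for every $x$.*

These conditions express bounded speed, nonzero diffusion, and incompressibility. By (iii),
$$(A_tf)(x)=\sum_{x'}w_t(x',x)\,(f(x)-f(x')).\tag{4}$$

Put $\Gamma=6\Lambda$. Sensors may occupy the sites of $\mathscr B=B(o,3\Gamma N)$, and a sensor at $x$ reports $y_t(x)\ge0$.

**Assumption C (release and sensors)** *The process $(w_t,\kappa_t,q_t,y_t)$ is measurable, stationary and ergodic. It satisfies $0\le\kappa_t\le\Lambda$, $0\le q_t\le\Lambda$, and*
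$$\mathbf Eq_0\ge1,\qquad \sum_{x\in B(s,N)}\mathbf E[\kappa_0(x)c_0(x)]\le\tfrac12\mathbf Eq_0,\qquad |y_t(x)-c_t(x)|\le N^{-2}.$$

The middle condition says that at most half of the release is deposited within distance $N$. The last allows quantization, and also any stationary error of that size.

A *placement* is the use of one sensor at one site for a time window of length $n$. A procedure knows only the graph, $o$, $N$ and $\Lambda$. It chooses placements using earlier readings and returns a site $\hat s$.

## IV. SENSOR PLACEMENT

We first cover the terrain at all scales. Let $X_0=V$. For $1\le j\le J$, let $X_j$ be a maximal set of sites with mutual distances greater than $2^j$.

**Definition 1**
*A cell of level $j$ is a pair $Q=(j,v_Q)$ with $v_Q\in X_j$. Its scale is $r_Q=2^j$ and its ball is $B_Q=B(v_Q,\Gamma r_Q)$. For $j<J$, its parents are the cells $Q'$ of level $j+1$ with $d(v_Q,v_{Q'})\le6r_Q$. Cells of level $J$ are called top cells and have no parents. The probe $z_Q$ equals $v_Q$ if $j=0$. Otherwise it is uniform in $B(v_Q,r_Q)$, independently of everything else.*

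Every cell below the top has a parent, and $B_Q\subseteq B_{Q'}$ for each parent $Q'$. By the volume bounds in (1), a cell has $O(1)$ parents, and a site lies in $O(1)$ balls of each level. Let $\mathscr Q$ be the set of cells whose balls meet $B(o,2N)$. This set is closed under taking parents, and all its balls lie in $\mathscr B$.

Our descriptor for a pair of sites is
$$h(x,x')=\mathbf E\Big(\sqrt{y_0(x)+1/N}-\sqrt{y_0(x')+1/N}\Big)^2.$$
Two sensors estimate it by a time average. Give each $Q\in\mathscr Q$ the weight
$$a_Q=N^{-3}+r_Q^{-2}\sum_{Q'\text{ parent of }Q}h(z_Q,z_{Q'}).\tag{5}$$
We add a *root* $*$, with $B_*=\mathscr B$, $r_*=N$ and $a_*=J^2N^{-3}$.

One *run* draws the probes, starts at a uniform site $x\in\mathscr B$, and repeats the following steps $T$ times.

1) Place sensors at $x$ and at the probes of all $Q\in\mathscr Q$ with $x\in B_Q$. Observe them for one window.

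2) Record the average reading at $x$. Estimate the weights (5) of these cells by time averages.

3) Choose one of these cells, or the root, with probability proportional to its weight. Move $x$ to a uniform site of the chosen ball.

After $k$ runs, let $\hat s$ be the visited site with the largest recorded average. The following is our main result, proven in Appendix D.

**Theorem IV.1** *Under Assumptions A–C there are constants $C_1,C_2$, depending only on $\Lambda$, with the following property. With $T=\lceil C_1NJ^5\rceil$ and any $k\ge1$, the procedure uses at most $C_2J$ sensors at a time and at most $C_2kNJ^6$ placements. It satisfies*
$$\limsup_{n\to\infty}\mathbf P[d(\hat s,s)>C_2]\le2^{-k}.$$
*If the environment and the readings do not depend on time, the same error bound holds for every $n$.*

## V. SOURCE LOCALIZATION

We now explain why the walk reaches the source. Put $u(x)=\sqrt{c_0(x)+1/N}$. Call $\varphi:V\to[0,1]$ a *cutoff* if $\varphi(s)=1$ and $\varphi$ vanishes outside $B(s,N)$. The first lemma, proven in Appendix A, collects estimates that hold in every admissible wind.

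**Lemma V.1** *Under Assumptions A–C:*

*(a) $c_t(x)\lesssim(1+d(s,x))^{-1/5}$, $\ \mathbf Ec_0(s)\gtrsim1$, and $\sum_{x\in\mathscr B}\mathbf Ec_0(x)\lesssim N^2$;*

*(b) $\mathbf E\,\mathscr E(u)\lesssim J$;*

*(c) $\mathbf E\langle A_0c_0,\varphi\rangle\ge1/2$ for every cutoff $\varphi$.*

In what follows, $\mathbf E$ and $\|\cdot\|$ refer to the environment, with the probes held fixed. For a cell below the top, let
$$\Delta_Q=\max_{Q'\text{ parent of }Q}\|u(z_Q)-u(z_{Q'})\|,$$
and let $m_Q$ be the largest value of $\|u(z)\|$ among the probes of $Q$ and its parents. For a top cell let $\Delta_Q=m_Q=\|u(z_Q)\|$. In all cases $\Delta_Q\le2m_Q$. The next two lemmas are proven in Appendix B.

**Lemma V.2** *With probability at least $3/4$ over the probes, every top cell in $\mathscr Q$ has $m_Q^2\lesssim1/N$, every $Q\in\mathscr Q$ has $\Delta_Q^2\lesssim a_Qr_Q^2$, and*
$$\sum_{Q\in\mathscr Q}r_Q\Delta_Q^2\lesssim J^2,\qquad\sum_{Q\in\mathscr Q\cup\{*\}}a_Q|B_Q|\lesssim J^2.\tag{6}$$

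We call such probes *good*. The next lemma turns conservation of mass into an inequality in which the wind no longer appears. Write $\operatorname{osc}_Q(\varphi)=\min_{\gamma\in\mathbb R}\sum_{x\in B_Q}|\varphi(x)-\gamma|$.

**Lemma V.3** *For all probes and every cutoff $\varphi$,*
$$F(\varphi):=\sum_{Q\in\mathscr Q}\frac{\Delta_Qm_Q}{r_Q}\operatorname{osc}_Q(\varphi)\gtrsim1.\tag{7}$$

With exact weights, a run is the random walk, started at $*$, on a bipartite electrical network. This network joins each $Q\in\mathscr Q\cup\{*\}$ to each $x\in B_Q$ by a conductance $a_Q$. A voltage $\eta$ on its vertices has energy
$$\mathscr D(\eta)=\sum_{Q\in\mathscr Q\cup\{*\}}a_Q\sum_{x\in B_Q}(\eta(x)-\eta(Q))^2.$$
The central estimate, proven in Appendix C, bounds the resistance between the root and the source.

**Theorem V.4** *Suppose that Assumptions A–C hold and the probes are good. Every $\eta$ with $\eta(s)=1$ and $\eta(*)=0$ satisfies*
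$$\mathscr D(\eta)\gtrsim\frac1{NJ^3}.$$

There are two difficulties. Inequality (7) is linear in the differences of $\varphi$, whereas $\mathscr D$ is quadratic. Also, an unsteady wind may create many regions of high concentration far from the source. We cover these regions by balls of small total radius and convert $\eta$ into a cutoff that is nearly constant on each of them.

By (6), the total conductance is $O(J^2)$. Theorem V.4 therefore gives an expected hitting time of $O(NJ^5)$.

### A. Continuous media

Consider a region of radius $R$ in $\mathbb R^3$, with constant diffusivity $D$ and wind speed at most $U$. Measure length in units of $D/U$ and time in units of $D/U^2$. The radius becomes the Péclet number $UR/D$, which we identify with $N$ up to a constant factor. The concentration $\rho$ of a sustained release solves
$$\partial_t\rho+\mathbf b_t\cdot\nabla\rho=\nabla^2\rho+q_t,\qquad\nabla\cdot\mathbf b_t=0,\quad|\mathbf b_t|\le1.\tag{8}$$

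Take $V=\mathbb Z^3$. Assume that $(\mathbf b_t,q_t)$ is measurable, stationary and ergodic, with $0\le q_t\le\Lambda$ and $\mathbf E\int q_0\ge1$. Assume also that $q_t$ vanishes beyond Euclidean distance $2$ from a site $s\in\mathscr L$. In each time unit, a sensor placed at $x$ samples at a fresh, independent, uniform point of the cube $x+[0,1)^3$. It rounds the value down to a multiple of $N^{-2}$.

**Theorem V.5** *In this model, the sensor counts and the asymptotic error bound of Theorem IV.1 hold for the same procedure.*

The proof is in Appendix E. It needs no continuity of $\mathbf b$.

## VI. LOWER BOUNDS

The next theorem, proven in Appendix F, shows that the number of placements is nearly optimal. It also shows that adaptivity and incompressibility are needed.

**Theorem VI.1** *Let $V=\mathbb Z^3$ and $q_t\equiv1$, and let $N$ be sufficiently large.*

*(a) Let $\kappa=0$, let $w(x,x+\mathbf e_1)=2$, and let the rates to the other five neighbors be $1$. Suppose that sensors round down to multiples of $N^{-\nu}$, for a fixed $\nu\ge2$. For any randomized adaptive procedure with $K$ placements in $\mathscr B$, there is $s\in\mathscr L$ with*
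$$\mathbf P[d(\hat s,s)\le N/10]\le\frac1{10}+C(\nu,\Lambda)\frac{K\log N}{N}.$$
*The same holds for (8) with $\mathbf b\equiv\mathbf e_1$ and a uniform source on a unit cube.*

*(b) Let $1\le\ell\le N/100$ be an integer. Suppose that a procedure chooses its $K$ sites before any reading and observes exact concentrations. If it achieves $d(\hat s,s)<\ell/2$ with probability at least $2/3$, for every source and every steady environment satisfying Assumptions B and C, then $K\gtrsim(N/\ell)^3$.*

*(c) If Assumption B(iii) is dropped, there is one concentration field that every $s\in\mathscr L$ produces in some steady environment satisfying the remaining assumptions.*

## VII. CONCLUSIONS

Under Assumptions A–C, the worst-case number of placements needed to locate a sustained release is $N$ up to logarithmic factors. At this precision, an unknown unsteady wind is no harder than a known uniform one. The procedure needs only simultaneous concentration readings and a map of the terrain.

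A gap of $\log^7N$ remains between the bounds, and we have not tested the procedure numerically. Bounding the window length would require a quantitative mixing assumption on the wind. We do not know whether much coarser sensors would suffice.

## APPENDIX A
## PROOF OF LEMMA V.1

*Upper bounds in (a).* Let $f_r(x)$ be the average of $f$ over $B(x,r)$. By (1),
$$\|f-f_r\|_2^2\lesssim r^2\mathscr E(f),\qquad\|f_r\|_2^2\le\|f_r\|_\infty\|f_r\|_1\lesssim r^{-3}\|f\|_1^2.$$
Hence $\|f\|_2^2\lesssim r^2\mathscr E(f)+r^{-3}\|f\|_1^2$, which is also trivially true for $0<r<1$. Optimizing over $r$ gives
$$\|f\|_2^{10/3}\lesssim\mathscr E(f)\,\|f\|_1^{4/3}.$$

Let $f_t=p_{\tau,t}(x,\cdot)$, so that $\|f_t\|_1\le1$. By B(ii) and B(iii),
$$\frac d{dt}\|f_t\|_2^2\le-\sum_{x',x''}w_t(x',x'')(f_t(x')-f_t(x''))^2\le-\mathscr E(f_t).$$
It follows that $\|f_t\|_2^2\lesssim(t-\tau)^{-3/2}$. The same bound holds for $p_{\tau,t}(\cdot,x)$, because the transposed rates also satisfy Assumption B. Splitting the time interval in half and applying Cauchy–Schwarz gives $p_{\tau,t}\lesssim(t-\tau)^{-3/2}$.

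A particle of age $\alpha$ has traveled an expected distance $O(\alpha)$. Thus, for $x\ne s$,
$$c_t(x)\lesssim\int_0^\infty\min\{1,\alpha^{-3/2},\alpha/d(s,x)\}\,d\alpha\lesssim d(s,x)^{-1/5}.$$
Omitting the third term gives $c_t(s)\lesssim1$. Similarly,
$$\sum_{x\in\mathscr B}c_t(x)\lesssim\int_0^\infty\min\{1,N^3\alpha^{-3/2}\}\,d\alpha\lesssim N^2.$$

*Part (c) and the lower bound in (a).* Integrate (2) over one time unit and use stationarity. For finitely supported $\varphi$,
$$\mathbf E\langle A_0c_0,\varphi\rangle=\varphi(s)\,\mathbf Eq_0-\mathbf E\langle\kappa_0c_0,\varphi\rangle.$$
Assumption C now gives (c). Taking $\varphi=\mathbf 1_s$ and discarding the inflow to $s$ gives $1\le\mathbf Eq_0\lesssim\mathbf Ec_0(s)$.

*Part (b).* Let $\theta=1/N$ and $\Phi(\alpha)=(\alpha+\theta)\log(1+\alpha/\theta)-\alpha$. Both $\Phi$ and $\Phi'$ are nonnegative on $[0,\infty)$. The inequality $\log z\ge2(1-z^{-1/2})$ gives
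$$\Phi(\beta)-\Phi(\alpha)-\Phi'(\alpha)(\beta-\alpha)\ge\big(\sqrt{\beta+\theta}-\sqrt{\alpha+\theta}\big)^2.$$

Let $g_t$ be the concentration due to emission during $[0,t]$. It is summable and at most $c_t$. By B(iii), $\sum_{x,x'}w_t(x',x)[\Phi(g_t(x'))-\Phi(g_t(x))]=0$. Adding this zero sum and using (4) and B(ii), we obtain
$$\langle A_tg_t,\Phi'(g_t)\rangle\ge\mathscr E(\sqrt{g_t+\theta}).$$
Therefore
$$\frac d{dt}\sum_x\Phi(g_t(x))\le\Lambda\log(1+Ng_t(s))-\mathscr E(\sqrt{g_t+\theta}).$$
The first term on the right is $O(J)$. Since $g_0=0$ and $\Phi\ge0$, integration yields $\liminf_{t\to\infty}\mathbf E\,\mathscr E(\sqrt{g_t+\theta})\lesssim J$.

By stationarity, $g_t$ has the law of the concentration at time $0$ due to emission during $[-t,0]$. That field increases to $c_0$, so Fatou's lemma proves (b). ∎

## APPENDIX B
## PROOFS OF LEMMAS V.2 AND V.3

*Lemma V.2.* Fix a level below the top, with scale $r$. The probes of a cell and one of its parents are within distance $9r$. They equal any given pair of sites with probability $O(r^{-6})$, and each pair can arise from $O(1)$ cells and parents. Hence the mean, over the probes, of $\sum r\Delta_Q^2$ on this level is
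$$\lesssim r^{-5}\sum_{d(x,x')\le9r}\|u(x)-u(x')\|^2\lesssim\mathbf E\,\mathscr E(u)\lesssim J.$$
There are $O(1)$ top cells in $\mathscr Q$. By Lemma V.1(a), the mean of $m_Q^2$ for each of them is $O(1/N)$. Markov's inequality gives, with probability at least $3/4$, both the bound for top cells and the first bound in (6).

Replacing $c_0$ by $y_0$ changes $u(x)$ by at most $N^{-3/2}/2$. Thus $\sqrt{h(x,x')}$ differs from $\|u(x)-u(x')\|$ by at most $N^{-3/2}$. It follows that
$$\Delta_Q^2r_Q^{-2}\lesssim a_Q\lesssim\Delta_Q^2r_Q^{-2}+N^{-3}.$$
For top cells the left inequality uses $m_Q^2\lesssim1/N$. Since $|B_Q|\lesssim r_Q^3$ and $\sum_{Q\in\mathscr Q}|B_Q|\lesssim JN^3$, the second bound in (6) follows. ∎

*Lemma V.3.* On each level we choose a partition of unity $\{\chi_Q\}$. On level $0$, let $\chi_Q=\mathbf 1_{v_Q}$. On the other levels, divide the functions $(2-d(\cdot,v_Q)/r_Q)_+$ by their sum, which is between $1$ and $O(1)$. Write $\operatorname{Lip}$ for the largest difference across an edge. Then $\chi_Q$ is supported in $B(v_Q,2r_Q)$ and $\operatorname{Lip}\chi_Q\lesssim1/r_Q$.

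Let $f=u^2=c_0+1/N$. For top cells put $\psi_Q=f(z_Q)\chi_Q$. For the other cells put
$$\psi_Q=\chi_Q\sum_{Q'\text{ parent of }Q}\chi_{Q'}\,\big(f(z_Q)-f(z_{Q'})\big).$$
Every cell $Q'$ of the next level with $\chi_Q\chi_{Q'}\not\equiv0$ is a parent of $Q$. So, with $I_j=\sum_{Q\text{ of level }j}f(z_Q)\chi_Q$, the functions $\psi_Q$ of level $j<J$ sum to $I_j-I_{j+1}$. Since $I_0=f$, we have the exact, locally finite expansion
$$f=\sum_Q\psi_Q,\qquad\mathbf E\operatorname{Lip}\psi_Q\lesssim\Delta_Qm_Q/r_Q.\tag{9}$$
The bound uses $\mathbf E|f(z)-f(z')|\le\|u(z)-u(z')\|\,\|u(z)+u(z')\|$.

The matrix $A_0$ has bounded entries, range at most $\Lambda$, zero row sums by (4), and zero column sums by (2). Hence $A_0c_0=A_0f$. Moreover, $A_0\psi_Q$ is supported in $B_Q$, is bounded by $O(\operatorname{Lip}\psi_Q)$, and sums to zero. Consequently
$$|\langle A_0\psi_Q,\varphi\rangle|\lesssim\operatorname{Lip}\psi_Q\cdot\operatorname{osc}_Q(\varphi).$$
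Cells outside $\mathscr Q$ contribute nothing, because $\varphi$ vanishes on their balls. Summing and taking expectations gives $|\mathbf E\langle A_0c_0,\varphi\rangle|\lesssim F(\varphi)$. Lemma V.1(c) completes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM V.4

Truncation does not increase $\mathscr D$, so we may assume $0\le\eta\le1$.

*Step 1: Covering the regions of high concentration.* Let $\mu=MJ^2/\sqrt N$, with a constant $M$ to be fixed. Call $Q\in\mathscr Q$ *high* if $m_Q>\mu$, and *low* otherwise. For large $M$, every top cell has $m_Q\le\mu/2$.

Let $Q$ be high. Start at the cell, $Q$ or a parent, whose probe attains $m_Q$, and follow parents to the top. Along this chain $\|u(z)\|$ falls by at least $m_Q/2$ in at most $J$ steps. Some cell $H=H(Q)$ on the chain therefore has
$$\Delta_H\ge m_Q/(2J),\qquad B_Q\subseteq B_H.$$
Let $\mathscr H$ be the set of cells obtained in this way. By (6),
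$$\sum_{H\in\mathscr H}r_H\le\Big(\frac{2J}\mu\Big)^2\sum_{H\in\mathscr H}r_H\Delta_H^2\lesssim\frac N{M^2}.$$
Fix $M$, depending only on $\Lambda$, so that
$$\sum_{H\in\mathscr H}r_H\le\frac N{8\Gamma}.\tag{10}$$

For low $Q$, set $H(Q)=*$. In both cases $H=H(Q)$ satisfies $m_Q\lesssim Jr_H\sqrt{a_H}$. For high cells this follows from Lemma V.2, and for low cells from $Jr_*\sqrt{a_*}=J^2/\sqrt N$. Thus
$$\frac{\Delta_Qm_Q}{r_Q}\lesssim Jr_H\sqrt{a_Qa_H}.\tag{11}$$

*Step 2: Constructing a cutoff.* Put $\varepsilon_H=r_H/(4N)$ and
$$Z=\bigcup_{H\in\mathscr H\cup\{*\}}[\eta(H)-\varepsilon_H,\ \eta(H)+\varepsilon_H].$$
By (10) and $\eta(*)=0$, we have $|Z\cap[0,1]|\le1/2$. For $\alpha\in[0,1]$ define
$$\Psi(\alpha)=\frac{|[0,\alpha]\setminus Z|}{|[0,1]\setminus Z|}.$$
This function is $2$-Lipschitz, satisfies $\Psi(1)=1$, and is constant on each interval of $Z$. It vanishes on $[0,1/4]$, so $\Psi(\alpha)\le16\alpha^2$.

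Next let
$$Z'=\bigcup_{H\in\mathscr H}[d(s,v_H)-\Gamma r_H,\ d(s,v_H)+\Gamma r_H].$$
By (10), $|Z'|\le N/4$. Set
$$\zeta(x)=\frac{|[d(s,x),N]\setminus Z'|}{|[0,N]\setminus Z'|}$$
on $B(s,N)$, and $\zeta=0$ elsewhere. Then $\zeta(s)=1$ and $\operatorname{Lip}\zeta\le2/N$. Also, $\zeta$ is constant on $B_H$ for every $H\in\mathscr H$.

The function $\varphi=\zeta\,\Psi(\eta)$, extended by zero outside $\mathscr B$, is a cutoff. For every $Q\in\mathscr Q$,
$$\operatorname{osc}_Q(\varphi)\le\sum_{x\in B_Q}|\zeta(x)-\zeta(v_Q)|\,\Psi(\eta(x))+\operatorname{osc}_Q(\Psi(\eta)).$$
Let $F_1$ and $F_2$ be the contributions of these two terms to (7), so that $F(\varphi)\le F_1+F_2$.

*Step 3: Bounding $F_1$.* High cells contribute zero, because $\zeta$ is constant on their balls. For a low cell, $\Delta_Qm_Q\le2\mu^2$, and $|\zeta(x)-\zeta(v_Q)|\lesssim r_Q/N$ on $B_Q$. Each site lies in $O(J)$ balls, so
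$$F_1\lesssim\frac{J\mu^2}N\sum_{x\in\mathscr B}\eta(x)^2\le\frac{J\mu^2}{Na_*}\mathscr D(\eta)\lesssim NJ^3\mathscr D(\eta).$$

*Step 4: Bounding $F_2$.* Fix $Q\in\mathscr Q$, let $H=H(Q)$, and let $x\in B_Q$. Write $e_Q=|\eta(x)-\eta(Q)|$ and $e_H=|\eta(x)-\eta(H)|$. Then
$$|\Psi(\eta(x))-\Psi(\eta(Q))|\le2e_Q(e_Q+e_H)/\varepsilon_H,\tag{12}$$
$$|\Psi(\eta(x))-\Psi(\eta(H))|\le2e_H^2/\varepsilon_H.\tag{13}$$
Indeed, if $e_Q+e_H\le\varepsilon_H$, both arguments in (12) lie in one interval of $Z$, so the left side is zero. Otherwise (12) follows from the Lipschitz bound. The proof of (13) is the same.

To bound $\operatorname{osc}_Q(\Psi(\eta))$, use (12) if $a_H\le a_Q$, and (13) otherwise. In the first case,
$$\sqrt{a_Qa_H}\,e_Q(e_Q+e_H)\le2(a_Qe_Q^2+a_He_H^2).$$
In the second, $\sqrt{a_Qa_H}\,e_H^2\le a_He_H^2$. Since $r_H/\varepsilon_H=4N$, inequality (11) gives in both cases
$$\frac{\Delta_Qm_Q}{r_Q}\operatorname{osc}_Q(\Psi(\eta))\lesssim NJ\sum_{x\in B_Q}(a_Qe_Q^2+a_He_H^2).$$
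Because $B_Q\subseteq B_H$, each of the two summands is a term of $\mathscr D(\eta)$. When we sum over $Q$, a term involving the site $x$ occurs $O(J)$ times. Hence $F_2\lesssim NJ^2\mathscr D(\eta)$.

Lemma V.3 now gives $1\lesssim F_1+F_2\lesssim NJ^3\mathscr D(\eta)$. ∎

## APPENDIX D
## PROOF OF THEOREM IV.1

Each step uses $O(J)$ sensors, which gives the stated counts. We may assume that $N$ exceeds a constant, since otherwise $\mathscr B$ has bounded diameter.

First consider runs that use the exact weights (5). In a finite connected network, the expected commute time between two vertices is twice the total conductance times their effective resistance [17]. The reciprocal of that resistance is the least energy of a voltage equal to $1$ and $0$ at the two vertices. For good probes, (6) and Theorem V.4 therefore bound the expected time from $*$ to $s$ by $O(NJ^5)$.

Choose $C_1$ so that, by Markov's inequality, such a run records a reading at $s$ with probability at least $2/3$. By Lemma V.2, each run then does so with probability at least $1/2$. Exact runs are independent, so all $k$ miss $s$ with probability at most $2^{-k}$.

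Now fix $\varepsilon>0$. Consider all sites and pairs of sites in $\mathscr B$, and all $kT$ windows. Let $G$ be the event that all the corresponding time averages are within $\varepsilon$ of their expectations. There are finitely many of them, so stationarity and the ergodic theorem give $\mathbf P[G]\to1$ as $n\to\infty$.

The event $G$ depends only on the environment and the reading field $y$. On $G$, every estimated weight has error $O(\varepsilon)$, while the weights at a site total at least $a_*$. Each step is therefore within total variation distance $O(\varepsilon N^3)$ of the exact step. The actual and exact runs can thus be coupled to agree, except with probability $O(kTN^3\varepsilon)$.

Suppose that $G$ holds and a reading is recorded at $s$. The average recorded at $\hat s$ is then at least $\mathbf Ec_0(s)-N^{-2}-\varepsilon$. For large $N$ and small $\varepsilon$, Lemma V.1(a) forces $d(\hat s,s)\lesssim1$. Let $n\to\infty$ and then $\varepsilon\to0$. In the time-independent case all averages are exact for every $n$. ∎

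## APPENDIX E
## PROOF OF THEOREM V.5

Define $c_0(x)=\rho_0(x+\xi_x)$, where the $\xi_x$ are independent and uniform in $[0,1)^3$. Expectations now include these variables. Given $(\mathbf b,q)$, the contributions of different time units to a time average are independent and bounded. Together with the ergodic theorem, this gives convergence in probability of the averages used in Appendix D.

The proofs of Lemma V.2, Theorem V.4 and Theorem IV.1 use the dispersion only through Lemma V.1(a), Lemma V.1(b) and (7). We verify these three statements.

We use the following standard facts about the fundamental solution of (8). It is the transition density of a diffusion with drift $\mathbf b$, and, in its other variable, of a backward diffusion with drift $-\mathbf b$. At age $\alpha$ it is $O(\alpha^{-3/2})$, uniformly over divergence-free drifts [12], [18]. For ages in $[1,2]$ and bounded displacements it is bounded below by a positive constant [19].

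The mean displacement at age $\alpha$ is $O(1+\alpha)$. The integrals in Appendix A therefore give the upper bounds of Lemma V.1(a), with the backward diffusion used for the pointwise bound. The lower bound on the density gives $\mathbf Ec_0(s)\gtrsim1$.

For emission that starts at time $0$, the drift term integrates to zero and
$$\frac d{dt}\int\Phi(g_t)=\int q_t\Phi'(g_t)-4\int\big|\nabla\sqrt{g_t+\theta}\big|^2.$$
Apply the Poincaré inequality on each union of two adjacent unit cubes. It bounds the mean of $\mathscr E$ for the sampled field $\sqrt{g_t(x+\xi_x)+\theta}$ by a constant times the last integral. Lemma V.1(b) then follows as in Appendix A.

It remains to prove (7). Fix a smooth, compactly supported $\beta\ge0$ that is positive on the closed Euclidean ball of radius $2$ and whose integer translates $\beta_x$ sum to $1$. Write $\tilde f=\sum_xf(x)\beta_x$ and $\mathscr A=-\nabla^2-\mathbf b_0\cdot\nabla$. For a cutoff $\varphi$ we have $\tilde\varphi\ge\beta_s$, so stationarity gives
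$$1\lesssim\mathbf E\int q_0\tilde\varphi=\mathbf E\int\tilde c_0\,\mathscr A\tilde\varphi+\mathbf E\int(\rho_0-\tilde c_0)\,\mathscr A\tilde\varphi.\tag{14}$$

The first term on the right is $\mathbf E\langle A_0c_0,\varphi\rangle$ for the matrix $A_0(x,x')=\int\beta_{x'}\mathscr A\beta_x$. This matrix has bounded entries and bounded range. Its column sums vanish because $\mathscr A1=0$, and its row sums vanish because $\nabla\cdot\mathbf b_0=0$. Appendix B used only these properties, so the term is $O(F(\varphi))$.

For the second term, let $C_0$ be a sufficiently large absolute constant. On the cube of $x$, for any $\gamma$,
$$|\mathscr A\tilde\varphi|\lesssim\sum_{x'\in B(x,C_0)}|\varphi(x')-\gamma|.\tag{15}$$
On this cube, $\tilde c_0$ is a convex combination of the values $c_0(x')$ with $x'\in B(x,C_0)$. Also, by independence of the sample points,
$$\mathbf E\int_{x+[0,1)^3}|\rho_0-c_0(x+\mathbf e_1)|=\mathbf E|c_0(x)-c_0(x+\mathbf e_1)|.$$
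The triangle inequality and (9) thus bound $\mathbf E\int_{x+[0,1)^3}|\rho_0-\tilde c_0|$ by a constant times $\sum_Q\mathbf E\operatorname{Lip}\psi_Q$. The sum is over the cells for which $B(v_Q,2r_Q)$ meets $B(x,C_0)$.

As $\Lambda\ge C_0$, these cells have $B(x,C_0)\subseteq B_Q$. For each of them, apply (15) with the $\gamma$ that attains $\operatorname{osc}_Q(\varphi)$. Summing over $x$ shows that the second term in (14) is also $O(F(\varphi))$. ∎

## APPENDIX F
## PROOF OF THEOREM VI.1

Take $o=0$.

*Part (a).* For small $\sigma$, the function $\exp(-2\sigma^2x_1\pm\sigma x_2)$ of the particle's position is a supermartingale, because
$$2(e^{-2\sigma^2}-1)+(e^{2\sigma^2}-1)+2(\cosh\sigma-1)=-\sigma^2+O(\sigma^4).$$
The same holds with $x_3$ in place of $x_2$. The concentration $c(x)$ equals $c(s)$ times the probability of hitting $x$. Hence, for $x\in\mathscr B$ and $i=2,3$,
$$c(x)\lesssim\exp\big(O(\sigma^2N)-\sigma|x_i-s_i|\big).$$
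Take $\sigma=\sqrt{(\log N)/N}$. A sensor then reads zero unless both transverse distances are at most $C(\nu,\Lambda)\sqrt{N\log N}$. For (8), the same conclusion follows from the steady kernel $(4\pi|\xi|)^{-1}e^{(\xi_1-|\xi|)/2}$.

Let $s$ be uniform on the sites of $\{0\}\times[-N/2,N/2]^2$. Fix the procedure's random seed and consider its execution when every reading is zero. Its $K$ placements can detect at most $C(\nu,\Lambda)KN\log N$ of these sources. For every other source, this execution is the actual one. Its output is within $N/10$ of at most $(N/5+1)^2\le N^2/10$ sources. Averaging over $s$ and the seed proves (a).

*Part (b).* We use a discrete form of Tartar's change-of-variables argument, reported in [20]. In each horizontal plane, the sites with $\max(|x_1|,|x_2|)=m\ge1$ form a cycle of length $8m$. Let $\Theta$ advance this cycle counterclockwise by $(\ell-|m-2\ell|-|x_3|)_+$ steps, and fix the vertical axis. This bijection is the identity outside $[-3\ell,3\ell]^3$. It sends $s=(2\ell,0,0)$ to $(2\ell,\ell,0)$.

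Describe a position on a cycle by its arc length from the positive $x_1$-axis, divided by $m$ and taken modulo $8$. For adjacent sites off the vertical axis, these coordinates differ by $O(1/m)$, and so do their increments under $\Theta$. Thus $\Theta$ and $\Theta^{-1}$ are $\lambda$-Lipschitz for an absolute constant $\lambda$.

Let $\kappa=0$ and define
$$w(x,x')=\mathbf 1\{0<d(x,x')\le\lambda\},\qquad w'(x,x')=w(\Theta^{-1}x,\Theta^{-1}x').$$
Both are symmetric and satisfy Assumption B, since $\Lambda\ge\lambda^2$. The fields of $(w,s)$ and $(w',\Theta s)$ satisfy $c'(\Theta x)=c(x)$. They therefore agree outside the box, although the sources are at distance $\ell$.

The region $\mathscr L$ contains order $(N/\ell)^3$ disjoint translates of this box. If $K$ is less than a tenth of their number, some translate contains no sensor with probability at least $9/10$. The success probabilities in the two environments built there then sum to at most $11/10$, which is less than $4/3$.

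*Part (c).* Let $f(x)=2^{-d(x,B(o,3N))}$. Choose $x^\circ$ with $d(o,x^\circ)=3N$, and let $\kappa=\mathbf 1_{x^\circ}$. Given $s\in\mathscr L$, choose a simple directed path in $B(o,3N)$ from $s$ to $x^\circ$. For adjacent sites set
$$w(x,x')=\frac{\max\{f(x),f(x')\}}{f(x)}+\mathbf 1\{(x,x')\text{ lies on the path}\}.$$
These rates lie in $[1,2]$, and there is no deposition in $B(s,N)$. The net current of $f$ is a unit flow along the path, so $(A+\kappa)f=\mathbf 1_s$.

By Duhamel's formula, the field $c$ in (3) is at most $f$, and it solves the same equation. Thus $g=f-c$ is nonnegative and summable, with $(A+\kappa)g=0$. Summing over all sites gives $g(x^\circ)=0$. At any site where $g$ vanishes, the equation forces it to vanish at all neighbors. Hence $c=f$, whatever the source. ∎
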